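# SECOND ORDER SUFFICIENT CONDITIONS WITHOUT STABILITY: SHARP COUNTEREXAMPLES FOR A CLASS OF PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box constrained control of a linear heat equation on a cube in $\mathbb R^N$. The control cost is uniformly convex, and the terminal state is observed through a nonnegative measure $\mu$ satisfying an $H^1$ trace inequality. These problems are covered by the second order theory of Casas and Tröltzsch. We prove that their sufficient condition guarantees, for all data, an $L^2$-isolated solution that persists under perturbations if and only if $\mu(B_r(x))=o(r^{N-2})$ uniformly in $x$. This is automatic for $N\le2$. For $N\ge3$ we construct a problem in which $\bar u=0$ has no active constraints and a Hessian that is coercive on all of $L^2$. Nevertheless, after an arbitrarily small decrease of the target, or after an implicit Euler discretization with any step $k$, the only stationary point is $u\equiv1$. Within our family of examples, the time-discrete problems tolerate errors of order $o(k^{(N+2)/4})$, and for $N\ge3$ this exponent cannot be lowered.

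**Key words.** Sufficient optimality conditions, two-norm discrepancy, stability, discretization, Hardy inequality

**AMS subject classifications.** 49K20, 49K40, 49M25, 90C48

## 1. Introduction

Let $\Omega=(-1,1)^N$, $Q=\Omega\times(0,1)$, and let $\mu$ be a finite nonnegative Borel measure on $\Omega$. We are concerned with the control problem

$$
\text{(P)}\begin{cases}
\text{Minimize } J(u)=\displaystyle\int_Q f(x,t,u(x,t))\,dx\,dt+\int_\Omega\psi(x,y(x,1))\,d\mu(x)\\[1ex]
y_t-\Delta y+y=u-1\ \text{ in }Q,\quad \partial_\nu y=0\ \text{ on }\partial\Omega\times(0,1),\quad y(\cdot,0)=0,\\
-1\le u(x,t)\le1\ \text{ a.e. in }Q .
\end{cases}
$$

The data $f,\psi$ are called *admissible* if they are of class $C^2$ on $\bar Q\times\mathbb R$ and $\bar\Omega\times\mathbb R$, respectively, and $f_{uu}>0$. This is an instance, without functional constraints, of the parabolic problem of Casas and Tröltzsch [4, Section 4.4]. If $\mu$ satisfies a trace inequality, all their assumptions hold. Their second order sufficient condition then yields quadratic growth of $J$ in the $L^2$ norm on an $L^\infty$ neighbourhood.

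The purpose of [4] was to bring the theory in function spaces close to the finite dimensional one. In finite dimensions the same hypotheses give more: the solution is an isolated stationary point and survives small perturbations; see Robinson [9]. We determine when the conclusion of [4] can be improved in this way for (P).

The improvement holds for all admissible data exactly when $\mu(B_r(x))=o(r^{N-2})$ uniformly in $x$ (Theorem 3.1). Under the trace inequality this is always true for $N\le2$. For $N\ge3$ it is true for densities in $L^{N/2}$ and false for $|x|^{-2}$. With the latter density we construct a constant solution that satisfies the sufficient condition on the whole space, but is not even a weak limit of stationary points of the implicit Euler discretizations (Theorem 4.1). We also find the sharp exponent of the accuracy needed to prevent this in our family of examples (Theorem 5.1).

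Stability theorems under the two-norm discrepancy rely on additional regularity of the linearized optimality system; see Dontchev and Hager [6] and Malanowski [8]. For problems without observation measures, Casas and Tröltzsch [5] obtained growth on $L^2$ neighbourhoods, and Bayen and Silva [2] obtained strong local optimality. Our positive result uses the decomposition into small and large variations from this literature; see [2].

The closest counterexample we know is due to Wachsmuth [10]. It is posed on a cone in a Hilbert space, a sufficient condition holds at the vertex, and certain linear perturbations have no local minimizers. That effect requires a failure of weak lower semicontinuity. Our functional is weakly lower semicontinuous on the feasible set, no constraint is active, all nearby stationary points disappear, and finite dimensional approximations fail as well. The choice of the weight owes much to Brezis and Cabré [3], who used inverse square coefficients to exhibit semilinear equations with no solution for small positive data.

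Section 2 introduces the approximating problems, and Sections 3 to 5 contain the three theorems. The kernel estimates are verified in Section 6.

## 2. The Sufficient Condition and the Approximating Problems

We write $U$ for the set of feasible controls, $\|\cdot\|$ for the norm of $L^2(Q)$, and $\|\cdot\|_\mu$ for that of $L^2(\mu)$. For $x\in\bar\Omega$, the set $B_r(x)$ is the intersection of $\Omega$ with the open ball of radius $r$ about $x$. The following assumption is in force throughout.

**(T)** There is $C_\mu>0$ such that $\|z\|_\mu^2\le C_\mu\|z\|_{H^1(\Omega)}^2$ for all $z\in H^1(\Omega)\cap C(\bar\Omega)$.

A *mesh* is a pair $\omega=(k,\ell)$ with $k=1/n$, $n\in\mathbb N$, where either $\ell=0$, or $2/\ell\in\mathbb N$ and $\ell^2\le k$. For $\ell=0$ let $Y_0=L^2(\Omega)$ and $A_0=-\Delta+I$ with Neumann conditions. For $\ell>0$ we partition $\Omega$ into half-open cubes $K$ of side $\ell$. Then $Y_\ell$ is the space of functions that are constant on each cube, and

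$$(A_\ell y)_K=y_K+\ell^{-2}\sum_{K'}(y_K-y_{K'}),$$

where $K'$ runs over the cubes sharing a face with $K$. Let $U_\omega$ consist of the controls in $U$ that equal some $u^i\in Y_\ell$ on each time interval $((i-1)k,ik)$. The discrete state is given by the implicit Euler scheme

$$\frac{y^i-y^{i-1}}k+A_\ell y^i=u^i-1,\quad 1\le i\le n,\qquad y^0=0 .$$

For $\sigma\in\mathbb R$ we consider

$$(\mathrm P_{\omega,\sigma})\qquad \text{Minimize } J_{\omega,\sigma}(u)=\int_Qf(x,t,u)\,dx\,dt+\int_\Omega\psi(x,y^n(x)+\sigma)\,d\mu(x),\quad u\in U_\omega .$$

We also admit the mesh $\omega=0=(0,0)$, which stands for no discretization. In this case $U_0=U$ and $y^n$ is replaced by $y(\cdot,1)$, so that $(\mathrm P_{0,0})$ is (P). A control $u\in U_\omega$ is *stationary* if $J'_{\omega,\sigma}(u)(v-u)\ge0$ for all $v\in U_\omega$.

For $0<s\le1$ let $p_\omega(s;x,x')$ be the integral kernel of $e^{-sA_0}$ if $\omega=0$, and that of $R^{\lceil s/k\rceil}$, $R=(I+kA_\ell)^{-1}$, otherwise. Put

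$$(S_\omega u)(x)=\int_0^1\!\!\int_\Omega p_\omega(s;x,x')\,u(x',1-s)\,dx'\,ds,\qquad S=S_0 .$$

The terminal state equals $y_d+S_\omega u+\eta_k$, where

$$y_d=e^{-1}-1,\qquad \eta_0=0,\qquad \eta_k=(1+k)^{-1/k}-e^{-1}\ge\frac k{17}. \tag{2.1}$$

The inequality follows from $\log(1+k)\le k-k^2/6$ for $0<k\le1$.

LEMMA 2.1. *There are constants $c_1,C>0$, depending only on $N$, such that the following holds for every mesh $\omega$.*

(i) *The kernel $p_\omega$ is nonnegative and symmetric in $x,x'$, and $e^{-1}\le\int_\Omega p_\omega(s;x,x')\,dx'\le1$. Moreover, $p_0(s;x,x')\le Cs^{-N/2}e^{-|x-x'|^2/(8s)}$.*

(ii) *If $0<r\le1$, $k\le r^2$, $r^2/2\le s\le r^2$ and $|x-x'|\le4\sqrt N\,r$, then $p_\omega(s;x,x')\ge c_1r^{-N}$.*

(iii) *Let $C_\omega=C_\mu$ if $\ell=0$ and $C_\omega=4^NC_\mu$ if $\ell>0$. For $h$ in the span of $U_\omega$,*

$$\|S_\omega h\|_\mu^2\le\tfrac12C_\omega\|h\|^2. \tag{2.2}$$

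*If $\ell=0$ and $k>0$, then also, for every $\Lambda\ge1$,*

$$\|S_\omega h\|_{H^1(\Omega)}^2\le\Lambda^{-1}\|h\|^2+C(\Lambda/k)^{(N+2)/2}\|h\|_{L^1(Q)}^2. \tag{2.3}$$

(iv) *$S_\omega$ maps weakly convergent sequences in $U_\omega$ to uniformly convergent ones, and $\sup_{u\in U_\omega}\sup_\Omega|S_\omega u-Su|\to0$ as $k\to0$.*

The proof is given in Section 6. By (iv) and the convexity of $f$ in $u$, the functional $J_{\omega,\sigma}$ attains its minimum on every nonempty, convex, $L^2$-closed subset of $U_\omega$.

We introduce the cylinders $Z_r(x_0)=B_r(x_0)\times(1-r^2,1-r^2/2)$. By (ii) there is $c_2=c_2(N)>0$ such that, for $0<r\le1$ and $k\le r^2$,

$$u\in U_\omega,\quad u\ge\chi_{Z_r(x_0)}\quad\Longrightarrow\quad S_\omega u\ge c_2r^2\ \text{ on }B_{3\sqrt Nr}(x_0). \tag{2.4}$$

The operator $S$ is bounded from $L^\infty(Q)$ to $C(\bar\Omega)$. Hence $J$ is of class $C^2$ on $L^\infty(Q)$, with

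$$J'(u)h=\int_Qf_uh+\int_\Omega\psi_y\,Sh\,d\mu,\qquad J''(u)h_1h_2=\int_Qf_{uu}h_1h_2+\int_\Omega\psi_{yy}\,Sh_1\,Sh_2\,d\mu .$$

By (2.2), these forms are bounded on $L^2(Q)$, uniformly for $u$ in bounded subsets of $L^\infty(Q)$. Furthermore, $J''(u)$, as a form on $L^2(Q)$, depends continuously on $u\in L^\infty(Q)$. This gives assumptions (A1)–(A3) of [4]. The regularity assumption of [4] is void, since there are no functional constraints.

Let $\bar u$ be stationary for (P), let $d\in L^2(Q)$ represent $J'(\bar u)$, and put $Q^\tau=\{|d|>\tau\}$. Let $C_{\bar u}$ be the cone of all $h\in L^\infty(Q)$ with $h\ge0$ where $\bar u=-1$ and $h\le0$ where $\bar u=1$. The sufficient condition of [4] reads as follows.

**(SSC)** There are $\delta,\tau>0$ such that $J''(\bar u)h^2\ge\delta\|h\|^2$ for all $h\in C_{\bar u}$ vanishing on $Q^\tau$.

THEOREM 2.2 ([4, Theorem 3.2 and Corollary 3.3]). *If a stationary point $\bar u$ satisfies* (SSC)*, then there are $\delta_1>0$ and $\delta_2\ge0$ with*

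$$J''(\bar u)h^2\ge\delta_1\|h\|^2_{L^2(Q\setminus Q^\tau)}-\delta_2\|h\|^2_{L^2(Q^\tau)}\quad\forall h\in C_{\bar u}. \tag{2.5}$$

*Moreover, for some $\alpha>0$ and all $u\in U$ in an $L^\infty$ neighbourhood of $\bar u$,*

$$J(u)\ge J(\bar u)+\alpha\|u-\bar u\|^2. \tag{2.6}$$

## 3. Necessary and Sufficient Conditions for Stability

We call a stationary point $\bar u$ of (P) *stable* if it has both of the following properties:

- it is isolated in $L^2(Q)$ among the stationary points of (P);
- the problems $(\mathrm P_{0,\sigma})$ have stationary points $u_\sigma$ with $\|u_\sigma-\bar u\|\to0$ as $\sigma\to0$.

Define

$$D(r)=r^{2-N}\sup_{x\in\bar\Omega}\mu(B_r(x)).$$

THEOREM 3.1. *Under assumption* (T)*, the following are equivalent.*

(a) *$D(r)\to0$ as $r\to0$.*

(b) *For all admissible data, every stationary point satisfying* (SSC) *satisfies* (2.6)*, with some $\alpha>0$, for all $u\in U$ in an $L^2$ neighbourhood.*

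(c) *For all admissible data, every stationary point satisfying* (SSC) *is stable.*

*If they hold, every such point is the $L^2$ limit of local solutions of $(\mathrm P_{\omega,\sigma})$ as $k+|\sigma|\to0$.*

The proof rests on two lemmas. The first is an elementary relative of the trace theorem for Lorentz spaces of Korobkov and Kristensen [7].

LEMMA 3.2. *If* (a) *holds, then $\|S\chi_E\|_\mu^2=o(|E|)$ as $|E|\to0$, uniformly over measurable sets $E\subset Q$.*

*Proof.* Put $a(s,x)=\int_\Omega p_0(s;x,x')\chi_E(x',1-s)\,dx'$ and fix $s_0\in(0,1)$. Since $0\le a\le1$,

$$\Big(\int_0^{s_0}a\,ds\Big)^2=2\int_0^{s_0}a(s,x)\int_0^sa(s',x)\,ds'\,ds\le2\int_0^{s_0}s\,a(s,x)\,ds .$$

Cover $\Omega$ by a grid of cubes of diameter $\sqrt s/2$ and sum the Gaussian bound of Lemma 2.1(i) over the grid. This gives $s\int_\Omega p_0(s;x,x')\,d\mu(x)\le CD(\sqrt s)$. The Gaussian bound also gives $\int_{s_0}^1a\,ds\le Cs_0^{-N/2}|E|$. Therefore

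$$\|S\chi_E\|_\mu^2\le C|E|\sup_{r\le\sqrt{s_0}}D(r)+C\mu(\Omega)s_0^{-N}|E|^2 .$$

Divide by $|E|$, let $|E|\to0$, and then let $s_0\to0$. $\square$

All our examples use the admissible data

$$f(u)=\varepsilon u+\varepsilon^2\big(e^{-u/\varepsilon}-1\big),\qquad\psi(y)=-\frac\kappa2(y-y_d)^2,\qquad\varepsilon>0,\quad0<\kappa C_\mu<2. \tag{3.1}$$

Here $f(0)=f'(0)=0$, $f''(0)=1$, $f'(u)\le u$ and $f'(u)<\varepsilon$. Thus $J(0)=0$, $J'(0)=0$ and, by (2.2),

$$J''(0)h^2=\|h\|^2-\kappa\|Sh\|_\mu^2\ge(1-\kappa C_\mu/2)\|h\|^2\quad\forall h\in L^\infty(Q). \tag{3.2}$$

In particular, $\bar u=0$ satisfies (SSC) for every $\varepsilon>0$.

Given $\omega$, $\sigma$ and $u\in U_\omega$, we set

$$z_u=S_\omega u+\eta_k+\sigma,\qquad\varphi_u(x,1-s)=\kappa\int_\Omega p_\omega(s;x,x')z_u(x')\,d\mu(x').$$

Then $\varphi_u\in L^1(Q)$ is piecewise constant in the same way as the elements of $U_\omega$, and $J'_{\omega,\sigma}(u)h=\int_Q(f'(u)-\varphi_u)h$. Let $\Phi(\xi)$ be the minimizer of $w\mapsto f(w)-\xi w$ on $[-1,1]$. A control $u$ is stationary if and only if $u=\Phi(\varphi_u)$ a.e. The function $\Phi$ is nondecreasing, and $\Phi(\xi)<1$ implies $f'(\Phi(\xi))\ge\xi$. Hence

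$$\Phi(0)=0,\qquad\Phi(\xi)\ge\min\{1,\xi\},\qquad\Phi(\xi)=1\ \text{ for }\xi\ge\varepsilon. \tag{3.3}$$

LEMMA 3.3. *Consider the data* (3.1)*. Assume that $\kappa C_\omega<2$ and $\eta_k+\sigma\ge0$, and let $u\in U_\omega$ satisfy $u\ge\Phi(\varphi_u)$. Then $u\ge0$ and $z_u\ge\eta_k+\sigma$. If in addition*

$$\kappa c_1\int_{B_r(x_0)}z_u\,d\mu\ge\varepsilon r^N \tag{3.4}$$

*for some $x_0\in\bar\Omega$ and $0<r\le1$ with $k\le r^2$, then*

$$u=1\ \text{ on }B_{3\sqrt Nr}(x_0)\times(1-r^2,1-r^2/2),\qquad z_u\ge c_2r^2\ \text{ on }B_{3\sqrt Nr}(x_0). \tag{3.5}$$

*Proof.* Let $u^-=\max\{-u,0\}\in U_\omega$. By (3.3), $\varphi_u\le u$ wherever $u<0$. Since $z_u\ge-S_\omega u^-$ and $S_\omega u^-\ge0$,

$$\|u^-\|^2\le-\int_Q\varphi_uu^-=-\kappa\int_\Omega z_u\,S_\omega u^-\,d\mu\le\kappa\|S_\omega u^-\|_\mu^2\le\frac{\kappa C_\omega}2\|u^-\|^2 .$$

So $u\ge0$, and consequently $z_u\ge\eta_k+\sigma\ge0$. By Lemma 2.1(ii) and (3.4), $\varphi_u\ge\varepsilon$ on the cylinder in (3.5). Hence $u=1$ there, and (2.4) gives the bound for $z_u$. $\square$

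*Proof of Theorem 3.1.* In steps (i)–(iii) we assume (a) and let $\bar u$ be a stationary point satisfying (SSC) for some admissible data.

(i) *Variations of small amplitude.* Choose $\rho>0$ such that $\tau/\rho\ge\delta_1+\delta_2$ and

$$|[J''(v)-J''(\bar u)]h^2|\le\frac{\delta_1}2\|h\|^2\quad\text{whenever }\|v-\bar u\|_{L^\infty(Q)}\le\rho .$$

Let $\bar u+h\in U$ with $|h|\le\rho$. Stationarity gives $dh=|d||h|$ a.e., so that $J'(\bar u)h\ge(\tau/\rho)\|h\|^2_{L^2(Q^\tau)}$. Together with (2.5), this yields

$$J'(\bar u+h)h=J'(\bar u)h+\int_0^1J''(\bar u+\vartheta h)h^2\,d\vartheta\ge\frac{\delta_1}2\|h\|^2. \tag{3.6}$$

(ii) *Variations that are small in $L^2$.* For $u=\bar u+h\in U$ put $E=\{|h|>\rho\}$, $h_2=h\chi_E$ and $h_1=h-h_2$. Then $|h_2|\le2\chi_E$ and $|E|\le\rho^{-2}\|h\|^2$. Lemma 3.2 shows that $\|Sh_2\|_\mu=o(\|h\|)$ as $\|h\|\to0$.

Let $\gamma>0$ be the minimum of $f_{uu}$ on $\bar Q\times[-1,1]$, and let $M$ be the maximum of $|\psi_{yy}|$ on $\bar\Omega\times[-2,2]$. Since $h_1$ and $h_2$ have disjoint supports,

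$$
\begin{aligned}
J'(u)h_1&\ge J'(\bar u+h_1)h_1-M\|Sh_2\|_\mu\|Sh_1\|_\mu,\\
J'(u)h_2&\ge J'(\bar u)h_2+\gamma\|h_2\|^2-M\|Sh\|_\mu\|Sh_2\|_\mu .
\end{aligned}
$$

Both $\bar u+h_1$ and $\bar u+h_2$ are feasible. Thus (3.6) applies to $h_1$, and $J'(\bar u)h_2\ge0$. Adding the two inequalities and using (2.2), we find $\alpha,\rho_1>0$ such that

$$J'(u)(u-\bar u)\ge2\alpha\|u-\bar u\|^2\quad\text{for }u\in U,\ \|u-\bar u\|\le\rho_1 .$$

This excludes other stationary points from that ball. Integration along the segment from $\bar u$ to $u$ gives (2.6) on the ball, which proves (b).

(iii) *Persistence.* The $L^2$ projections $\bar u_\omega$ of $\bar u$ onto $U_\omega$ are local averages and converge to $\bar u$ as $k\to0$. For small $k$, let $u_{\omega,\sigma}$ minimize $J_{\omega,\sigma}$ on $\{u\in U_\omega:\|u-\bar u\|\le\rho_1\}$. By (2.6),

$$\alpha\|u_{\omega,\sigma}-\bar u\|^2\le J(\bar u_\omega)-J(\bar u)+2\sup_{U_\omega}|J_{\omega,\sigma}-J| .$$

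The right-hand side tends to zero with $k+|\sigma|$, by Lemma 2.1(iv) and $\eta_k\to0$. So the ball constraint is eventually inactive, and $u_{\omega,\sigma}$ is a local solution. This proves (c) and the last assertion.

(iv) *Failure of* (b) *without* (a). Suppose there are $\theta>0$, $r_i\to0$ and $x_i\in\bar\Omega$ with $\mu(B_{r_i}(x_i))\ge\theta r_i^{N-2}$. Take the data (3.1) with $2^{N+1}\varepsilon<\kappa c_2^2\theta$, and let $\chi_i$ be the characteristic function of $Z_{r_i}(x_i)$. By (2.4) and $f(1)<\varepsilon$,

$$J(\chi_i)\le\Big(2^N\varepsilon-\frac\kappa2c_2^2\theta\Big)r_i^{N+2}<0=J(0). \tag{3.7}$$

Since $\|\chi_i\|\to0$, statement (b) fails at $\bar u=0$.

(v) *Failure of* (c) *without* (a). Keep the data of step (iv), and suppose that $(\mathrm P_{0,\sigma})$ has stationary points $u_\sigma\to0$ as $\sigma\downarrow0$. We show that $0$ is then not isolated.

Fix $\sigma>0$. Lemma 3.3 gives $u_\sigma\ge0$ and $z_{u_\sigma}\ge\sigma$. Therefore (3.4) holds on $B_{r_i}(x_i)$ for large $i$, and $u_\sigma\ge\chi_i$. Let $v_\sigma$ minimize $J$ on $\{v:0\le v\le u_\sigma\}$. By (3.7), $v_\sigma\ne0$.

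Form $\varphi_{v_\sigma}$ for the unperturbed problem and $\varphi_{u_\sigma}$ for the perturbed one. Then $0\le\varphi_{v_\sigma}\le\varphi_{u_\sigma}$, hence $0\le\Phi(\varphi_{v_\sigma})\le u_\sigma$. The first order condition says that, at almost every point, $v_\sigma$ minimizes $f(w)-\varphi_{v_\sigma}w$ over $[0,u_\sigma]$. This interval contains the minimizer over $[-1,1]$, so $v_\sigma=\Phi(\varphi_{v_\sigma})$. Thus the $v_\sigma$ are nonzero stationary points of (P) with $\|v_\sigma\|\le\|u_\sigma\|\to0$. $\square$

COROLLARY 3.4. *Statements* (a)–(c) *hold for every $\mu$ satisfying* (T) *if $N\le2$. If $N\ge3$ and $\mu$ has a density in $L^{N/2}(\Omega)$, then* (T) *and* (a)–(c) *hold.*

*Proof.* For $N=1$ we have $D(r)\le r\mu(\Omega)$. For $N=2$, point evaluations are unbounded in the $H^1$ norm, so (T) excludes atoms. Compactness of $\bar\Omega$ then gives $D(r)\to0$. For $d\mu=V\,dx$ with $V\in L^{N/2}(\Omega)$, Sobolev's inequality gives (T), and Hölder's inequality gives $D(r)\le C\sup_x\|V\|_{L^{N/2}(B_r(x))}\to0$. $\square$

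## 4. A Solution that Disappears under Perturbation and Discretization

Step (v) does not decide which of the two stability properties fails. We now show that persistence can fail completely. Let $N\ge3$ and assume the following.

**(L)** There are $x_0\in\bar\Omega$ and $\theta>0$ such that $\mu(B_r(x_0))\ge\theta r^{N-2}$ for $0<r\le1$.

The measure $|x|^{-2}dx$ satisfies (L) with $x_0=0$, and it satisfies (T) by Hardy's inequality. Its density belongs to $L^q(\Omega)$ for every $q<N/2$. The next theorem therefore shows that the dimension and the exponent in Corollary 3.4 are both optimal.

THEOREM 4.1. *Let $N\ge3$, assume* (T) *and* (L)*, and let $0<\kappa\le4^{-N}/C_\mu$. For every sufficiently small $\varepsilon>0$, the data* (3.1) *have the following properties.*

(i) *The control $\bar u=0$ satisfies $J'(\bar u)=0$ and $J''(\bar u)h^2\ge\frac12\|h\|^2$ for all $h$. In particular, it is a strict local solution of* (P) *in $L^\infty(Q)$.*

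(ii) *For every mesh $\omega$ and every $\sigma\ge0$ with $k+\sigma>0$, each stationary point of $(\mathrm P_{\omega,\sigma})$ equals $1$ on $\Omega\times(0,1/2)$.*

(iii) *If $d\mu=|x|^{-2}dx$, then each of the problems in* (ii) *has exactly one stationary point, namely $u\equiv1$.*

The reason is that saturation of the control at one scale forces saturation at the next larger scale.

LEMMA 4.2. *In the situation of Lemma 3.3, assume* (L) *and $4\varepsilon\le\kappa c_1c_2\theta$. Suppose that* (3.4) *holds at the point $x_0$ of* (L) *for some $0<r\le1$ with $k\le r^2$. Then $u=1$ on $\Omega\times(0,1/2)$ and $z_u\ge c_2$ on $\Omega$.*

*Proof.* Let $r'=\min\{2r,1\}$. From (3.5) and (L),

$$\kappa c_1\int_{B_{r'}(x_0)}z_u\,d\mu\ge\kappa c_1c_2\theta\,r^2(r')^{N-2}\ge\varepsilon(r')^N .$$

Thus (3.4) passes from $r$ to $r'$, and after finitely many steps it holds with $r=1$. Since $B_{3\sqrt N}(x_0)=\Omega$, the claim follows from (3.5). $\square$

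*Proof of Theorem 4.1.* Part (i) follows from (3.2) and Theorem 2.2.

For (ii), note that $\kappa C_\omega\le1$ for all meshes, and take

$$\varepsilon\le\kappa c_1\theta\min\{c_2/4,\,1/17\}.$$

Let $u$ be stationary. By Lemma 3.3 and (2.1), $z_u\ge\sigma+k/17$. Hence

$$\kappa c_1\int_{B_r(x_0)}z_u\,d\mu\ge\kappa c_1\theta\Big(\sigma+\frac k{17}\Big)r^{N-2}.$$

If $k>0$, this gives (3.4) for $r=\sqrt k$. If $k=0$, then $\sigma>0$, and (3.4) holds for all small $r$. In both cases Lemma 4.2 applies.

For (iii), require also $\varepsilon\le\kappa c_2/(eN)$. We have $z_u\ge c_2$ and $|x|^{-2}\ge1/N$ on $\Omega$. Lemma 2.1(i) then gives $\varphi_u\ge\varepsilon$ throughout $Q$, so $u\equiv1$. A stationary point exists because the problem has a global solution. $\square$

REMARK 4.3. A perturbation with constant gradient has the same effect. If $u$ is stationary for $J(u)-\beta\int_Qu$ on $U$, with $\beta>0$, then $u=\Phi(\varphi_u+\beta)\ge\Phi(\varphi_u)$. Lemma 3.3 gives $\varphi_u\ge0$, hence $u\ge\min\{1,\beta\}$ and $z_u\ge e^{-1}\min\{1,\beta\}$. So (3.4) holds for small $r$, and the conclusions (ii) and (iii) follow as before.

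## 5. The Accuracy Required of a Time Discretization

In Theorem 4.1 the loss of the solution is caused by the Euler error $\eta_k$, which is of order $k$. The shift $\sigma$ can be used to compensate for this error. We now ask how small the remaining defect $\eta=\eta_k+\sigma$ has to be.

THEOREM 5.1. *Consider the meshes $\omega=(k,0)$ with $k>0$.*

(a) *For every $\mu$ satisfying* (T) *and all data* (3.1)*, there are $c,C>0$ with the following property. If $|\eta|\le ck^{(N+2)/4}$, then $(\mathrm P_{\omega,\sigma})$ has an $L^2$-local solution with $\|u\|\le C|\eta|$.*

(b) *Let $N\ge3$ and $q<(N+2)/4$. There are a measure satisfying* (T) *and data* (3.1) *such that, for all sufficiently small $k$ and all $\eta\ge k^q$, each stationary point of $(\mathrm P_{\omega,\sigma})$ equals $1$ on $\Omega\times(0,1/2)$.*

Part (b) exploits the power singularities generated by inverse square potentials, which are familiar from Baras and Goldstein [1].

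*Proof.* (i) *Proof of* (a). Since $\kappa C_\mu/4<\frac12f''(0)$, there are $\rho\in(0,1)$ and $\alpha>0$ with

$$f(w)\ge\Big(\frac{\kappa C_\mu}4+2\alpha\Big)w^2\ \text{ for }|w|\le\rho,\qquad f(w)\ge2\alpha w^2\ \text{ for }|w|\le1 .$$

For $u\in U_\omega$ let $h_2=u\chi_{\{|u|>\rho\}}$. We split $u=(u-h_2)+h_2$ and apply (2.2) to obtain

$$J_{\omega,\sigma}(u)-J_{\omega,\sigma}(0)\ge2\alpha\|u\|^2-C'\|u\|\,\|S_\omega h_2\|_\mu-C'|\eta|\,\|u\|,$$

with $C'$ independent of $k$. Since $\|h_2\|_{L^1(Q)}\le\|u\|^2/\rho$, (2.3) and (T) give

$$\|S_\omega h_2\|_\mu^2\le C_\mu\Big(\Lambda^{-1}+C\rho^{-2}(\Lambda/k)^{(N+2)/2}\|u\|^2\Big)\|u\|^2 .$$

Choose first $\Lambda$ large and then $c'>0$ small, so that $C'\|S_\omega h_2\|_\mu\le\alpha\|u\|$ whenever $\|u\|\le c'k^{(N+2)/4}$. A minimizer of $J_{\omega,\sigma}$ on this part of $U_\omega$ satisfies $\|u\|\le C'|\eta|/\alpha$. If $c<\alpha c'/C'$, the norm constraint is inactive, and (a) follows.

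(ii) *Choice of the data for* (b). Put $b=(N-2)/2$. Since $2q-2<b$, we can choose $a$ and $\kappa$ with

$$\max\{0,2q-2\}<a<b,\qquad 2a(N-2-a)<\kappa<2b^2 .$$

Let $d\mu=V\,dx$, where $V=|x|^{-2}\chi_{B_{r_1}(0)}$ and $0<r_1\le1/2$. On $B_1(0)$, split $z\in H^1(\Omega)$ into $z_0\in H_0^1(B_1(0))$ and a harmonic function $z_1$. Then $\|\nabla z_0\|_{L^2}\le\|\nabla z\|_{L^2}$, and $|z_1|\le C\|z\|_{H^1(\Omega)}$ on $B_{1/2}(0)$. Hardy's inequality $b^2\int z_0^2|x|^{-2}\le\int|\nabla z_0|^2$ yields

$$\|z\|_\mu\le\big(b^{-1}+Cr_1^{\,b}\big)\|z\|_{H^1(\Omega)} .$$

We fix $r_1$ so small that (T) holds with $\kappa C_\mu<2$. Assumption (L) holds with $x_0=0$.

(iii) *A subsolution.* For bounded $w\ge0$, the Laplace formula for powers of the resolvent gives

$$Kw:=\kappa k\sum_{j=1}^nR^{2j}(Vw)=\kappa\int_0^\infty W_k(s)\,e^{-sA_0}(Vw)\,ds,\qquad W_k(s)=e^{-s/k}\sum_{j=1}^n\frac{(s/k)^{2j-1}}{(2j-1)!}.$$

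The number $W_k(s)$ is the probability that a Poisson variable of mean $s/k$ is odd and smaller than $2n$. By Markov's inequality,

$$W_k(s)\ge\tfrac12\big(1-e^{-2s/k}-s\big). \tag{5.1}$$

Let $G_s(x)=(4\pi s)^{-N/2}e^{-|x|^2/(4s)}$. For $L>1$ define

$$K_Lw(x)=\frac\kappa2\Big(1-\frac1L\Big)\int_{|x|^2/L}^{L|x|^2}\int_{|x'|\le L|x|}G_s(x-x')\,\frac{w(x')}{|x'|^2}\,dx'\,ds .$$

By scaling and rotation invariance, $K_L|x|^{-\lambda}=\beta_L(\lambda)|x|^{-\lambda}$ for $0<\lambda<N-2$. The function $\int_0^\infty G_s\,ds$ is the Newtonian kernel, and $-\Delta|x|^{-\lambda}=\lambda(N-2-\lambda)|x|^{-\lambda-2}$. Hence

$$\beta_L(\lambda)\uparrow\frac{\kappa}{2\lambda(N-2-\lambda)}\quad\text{as }L\to\infty .$$

Fix $L$ such that $\beta:=\beta_L(a)>1$, and note that $\beta_L(b)<1$.

By (5.1) there are $\Lambda\ge1$ and $0<r_0<r_1/L$, independent of $k$, such that

$$e^{-s}W_k(s)\ge\tfrac12(1-1/L)\quad\text{for }\Lambda^2k/L\le s\le Lr_0^2 .$$

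Put $r_k=\Lambda\sqrt k$, and let $k$ be so small that $2r_k<r_0$. The kernel of $e^{-sA_0}$ is at least $e^{-s}G_s(x-x')$; see Section 6. Therefore $Kw\ge K_Lw$ on $\{r_k\le|x|\le r_0\}$. We take

$$w(x)=\max\big\{0,\ (r_k/|x|)^a-(r_k/|x|)^b\big\},\qquad w(0)=0 .$$

This function takes values in $[0,1]$ and vanishes for $|x|\le r_k$. Moreover,

$$K_Lw\ge\beta\,(r_k/|x|)^a-\beta_L(b)\,(r_k/|x|)^b .$$

Since $\beta_L(b)<\beta$, we conclude that

$$Kw\ge\beta w\quad\text{for }|x|\le r_0. \tag{5.2}$$

(iv) *Amplification of the defect.* Let $u$ be stationary and $\eta\ge k^q$. Lemma 3.3 gives $z_u\ge\eta$. Put $m_*=r_k^2/\kappa$. Since $q<1+a/2$, for small $k$ we have

$$z_u\ge k^q\ge m_*(r_k/r_0)^a\ge m_*w\quad\text{for }|x|>r_0. \tag{5.3}$$

Suppose that $z_u\ge mw$ on $\Omega$ for some $m\in(0,m_*]$. Then $0\le\kappa mVw\le1$, and so $0\le\kappa mR^j(Vw)\le1$ for all $j$. By (3.3),

$$u(\cdot,1-s)\ge\kappa mR^{\lceil s/k\rceil}(Vw).$$

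Applying $S_\omega$ gives $z_u\ge mKw$. With (5.2) and (5.3), it follows that $z_u\ge\min\{\beta m,m_*\}w$ on $\Omega$. Starting from $m=\min\{\eta,m_*\}$, we reach $z_u\ge m_*w$ in finitely many steps. Consequently

$$\kappa\int_{B_{2r_k}(0)}z_u\,d\mu\ge r_k^2\int_{r_k<|x|<2r_k}\frac{w(x)}{|x|^2}\,dx=c_3(2r_k)^N,$$

where $c_3>0$ depends only on $a$ and $N$.

None of the preceding choices involved $\varepsilon$. If $\varepsilon\le\min\{c_1c_3,\ \kappa c_1c_2\theta/4\}$, then (3.4) holds with $r=2r_k$, and Lemma 4.2 completes the proof. $\square$

## 6. Verification of the Kernel Estimates

*Proof of Lemma 2.1.* Let $g_\ell(s;x,x')$ be the kernel of $e^{-sA_\ell}$. For $k>0$, the Laplace formula for $R^j$ reads

$$p_\omega(s;x,x')=\mathbb E\,g_\ell(\Gamma_j;x,x'),\qquad j=\lceil s/k\rceil, \tag{6.1}$$

where $\Gamma_j$ is a sum of $j$ independent exponential variables of mean $k$.

(i) *Positivity and upper bound.* By the method of images,

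$$g_0(s;x,x')=e^{-s}\sum_{x''}G_s(x-x''),$$

where $x''$ runs over $x'$ and its repeated reflections in the faces of $\Omega$. For $\ell>0$ the same formula holds with $G_s(x-x'')$ replaced by $\ell^{-N}\prod_iH(s/\ell^2,m_i)$. Here $\ell m$ is the difference of the centres of the cubes containing $x$ and $x''$, and

$$H(t,m)=\frac1{2\pi}\int_{-\pi}^\pi e^{-2t(1-\cos\xi)}\cos(m\xi)\,d\xi>0$$

is the transition probability of the continuous-time simple random walk on $\mathbb Z$. This gives positivity and symmetry.

Since $A_\ell1=1$, the mass of $p_\omega$ is $e^{-s}$ or $(1+k)^{-j}$, and both lie in $[e^{-1},1]$. Every image satisfies $|x-x''|\ge|x-x'|$. Thus, for $s\le1$,

$$e^{-|x-x''|^2/(4s)}\le e^{-|x-x'|^2/(8s)}\,e^{-|x-x''|^2/8},$$

and summation over the images gives the Gaussian bound.

(ii) *Lower bound.* Rescaling $\xi$ and using dominated convergence, we obtain the local limit theorem

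$$\sup_m\Big|\sqrt t\,H(t,m)-(4\pi)^{-1/2}e^{-m^2/(4t)}\Big|\to0\quad\text{as }t\to\infty .$$

Since $H$ is positive and continuous in $t$, for each fixed $C'$ the quantity $\sqrt t\,H(t,m)$ has a positive lower bound on $\{t\ge1/4,\ |m|\le C'\sqrt t\}$. Keeping only the term $x''=x'$, we get

$$g_\ell(s';x,x')\ge c(N)r^{-N}\quad\text{if }\ \ell\le r\le1,\quad r^2/4\le s'\le4r^2,\quad|x-x'|\le4\sqrt N\,r .$$

This settles the case $\omega=0$. If $k>0$, then $\ell\le\sqrt k\le r$ and $r^2/2\le jk\le2r^2$. The probability of $jk/2\le\Gamma_j\le2jk$ is positive, independent of $k$, and tends to $1$ as $j\to\infty$. It therefore has a positive lower bound, and (6.1) gives the claim.

(iii) *Energy estimates.* The operator $A_0$ has the eigenfunctions $\prod_i\cos(\pi m_i(x_i+1)/2)$, $m\in\mathbb N_0^N$, with eigenvalues $1+\pi^2|m|^2/4$. The eigenfunctions of $A_\ell$ are the same functions sampled at the centres of the cubes, with $m_i<2/\ell$. Sampling preserves their $L^2$ norms, and the eigenvalues are

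$$1+4\ell^{-2}\sum_i\sin^2(\pi m_i\ell/4)\ge1+|m|^2. \tag{6.2}$$

After normalization in $L^2(\Omega)$, all these eigenfunctions are bounded by $1$.

Let $\phi$ be a normalized eigenfunction with eigenvalue $\lambda$, and let $z=S_\omega h$. Then

$$(z,\phi)=\int_0^1a_\lambda(s)\,(h(\cdot,1-s),\phi)\,ds,$$

where $a_\lambda(s)=e^{-s\lambda}$ if $k=0$ and $a_\lambda(s)=(1+k\lambda)^{-\lceil s/k\rceil}$ otherwise. In both cases $0\le a_\lambda\le1$ and $\lambda\int_0^1a_\lambda^2\le1/(2+k\lambda)$. Hence

$$\lambda(z,\phi)^2\le\frac1{2+k\lambda}\int_0^1(h(\cdot,t),\phi)^2\,dt,\qquad|(z,\phi)|\le\|h\|_{L^1(Q)}. \tag{6.3}$$

Summing the first inequality gives $\|A_\ell^{1/2}z\|_{L^2(\Omega)}^2\le\frac12\|h\|^2$. For $\ell=0$ the left side is $\|z\|^2_{H^1(\Omega)}$, and (T) gives (2.2). To obtain (2.3), use the first inequality of (6.3) when $k\lambda>\Lambda$ and the second for the remaining eigenvalues, of which there are at most $C(\Lambda/k)^{N/2}$.

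For $\ell>0$, extend $|z|$ by even reflection, and let $\tilde z(x)$ be its mean over the cube of side $\ell$ centred at $x$. Then $\tilde z$ is Lipschitz and $|z|\le2^N\tilde z$ everywhere in $\Omega$. The partial derivatives of $\tilde z$ are means of difference quotients of $|z|$. Jensen's inequality therefore gives

$$\|\tilde z\|^2_{H^1(\Omega)}\le(A_\ell|z|,|z|)\le(A_\ell z,z).$$

Applying (T) to $\tilde z$ proves (2.2).

(iv) *Compactness and consistency.* Let $s_0>0$. By the eigenfunction expansions and (6.2), $g_0$ is bounded and uniformly continuous on $[s_0,\infty)\times\Omega^2$, and $g_\ell\to g_0$ uniformly there as $\ell\to0$.

For $\ell>0$ the first assertion is trivial, since $U_\omega$ is finite dimensional. For $\ell=0$, replace $g_0(s;\cdot,\cdot)$ by zero for $s<s_0$. The resulting operator has the asserted property by the Arzelà–Ascoli theorem. As $s_0\to0$, it converges to $S_\omega$ in the supremum norm, uniformly on $U_\omega$. So $S_\omega$ has the property too.

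Finally, $\mathbb E|\Gamma_j-s|^2\le2k$ and $\ell^2\le k$. From (6.1) and Chebyshev's inequality we obtain, for each $s\in(0,1]$,

$$\sup_{x\in\Omega}\int_\Omega|p_\omega(s;x,x')-p_0(s;x,x')|\,dx'\to0\quad\text{as }k\to0 .$$

The left side is at most $2$, so integration with respect to $s$ proves the second assertion. $\square$

## REFERENCES

[1] P. Baras and J. A. Goldstein, *The heat equation with a singular potential*, Trans. Amer. Math. Soc., 284 (1984), pp. 121–139.

[2] T. Bayen and F. J. Silva, *Second order analysis for strong solutions in the optimal control of parabolic equations*, SIAM J. Control Optim., 54 (2016), pp. 819–844.

[3] H. Brezis and X. Cabré, *Some simple nonlinear PDE's without solutions*, Boll. Unione Mat. Ital. Sez. B (8), 1 (1998), pp. 223–262.

[4] E. Casas and F. Tröltzsch, *Second order necessary and sufficient optimality conditions for optimization problems and applications to control theory*, SIAM J. Optim., 13 (2002), pp. 406–431.

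[5] E. Casas and F. Tröltzsch, *Second order analysis for optimal control problems: improving results expected from abstract theory*, SIAM J. Optim., 22 (2012), pp. 261–279.

[6] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

[7] M. V. Korobkov and J. Kristensen, *The trace theorem, the Luzin N- and Morse–Sard properties for the sharp case of Sobolev–Lorentz mappings*, J. Geom. Anal., 28 (2018), pp. 2834–2856.

[8] K. Malanowski, *Two-norm approach in stability and sensitivity analysis of optimization and optimal control problems*, Adv. Math. Sci. Appl., 2 (1993), pp. 397–443.

[9] S. M. Robinson, *Generalized equations and their solutions, part II: applications to nonlinear programming*, Math. Programming Study, 19 (1982), pp. 200–221.

[10] G. Wachsmuth, *Non-existence of perturbed solutions under a second-order sufficient condition*, arXiv:2208.12115, 2022.
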